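\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\begin{frontmatter}

\title{Global convergence of the pullback-corrected scalar auxiliary variable
optimizer for every step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pullback-corrected scalar auxiliary variable (PB--SAV) optimizer of Zhang,
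Zhang and Lin dissipates a modified energy for every step size. Its iterates
are known to converge near a nondegenerate minimum, for a fixed mobility and
under a stability condition on the step size. We show that one choice of the
relaxation parameter, which uses no problem constants, removes these
restrictions. For components with Lipschitz gradients, and for every step
size, momentum parameter and initial state, the ratio of the auxiliary scalar
to the quantity it tracks has an explicit lower bound and the gradients are
square summable. On coercive \(C^3\) Morse--Bott objectives the iterates
converge. The rate is geometric at nondegenerate points and at interpolating
minima, isolated or not, even when the limit lies exactly on the stability
boundary. AMSGrad-type mobilities are covered. An integral test characterizes
the monotone feedback rules that prevent stalling, and every schedule bounded
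away from one stalls on a quadratic at large step sizes. For arbitrary
relaxation sequences we extend local convergence, over the whole stability
range, to varying mobilities and to all Kurdyka--\L{}ojasiewicz minima.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The training loss of a physics-informed neural network \cite{raissi} is a
typical example of an objective that is given as a sum,
\begin{equation}
  F(\theta)=\sum_{i=1}^m E_i(\theta),\qquad \theta\in\R^d .
  \label{eq:objective}
\end{equation}
Its curvature is rarely known in advance, and its minimizers are often not
isolated. One would therefore like convergence guarantees that require neither
a small step size nor an invertible Hessian.

Scalar auxiliary variable (SAV) schemes \cite{sav} and their relaxed versions
\cite{rsav} carry a scalar \(q\) that tracks \(Q=\sqrt{F+C}\), and they
dissipate a modified energy for every step size \(\eta\). This does not imply
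convergence to a stationary point. The gradient enters the update with the
factor \(\kappa=q/Q\), and the iteration can stall if \(\kappa\) tends to zero.
The analysis of energy-adaptive gradient descent \cite{aegd,aegdm} accordingly
rests on a lower bound for the scalar. Feng and Liu \cite{fengliu} obtain one
when either \(\eta\) is small or the shift \(C\) is large, with thresholds that
depend on the smoothness constant and the initial objective. Liu, Shen and
Zhang \cite{lsz} use \(\kappa\) as an indicator for adapting \(\eta\), and
analyze convergence without the relaxation step. Relaxed schemes without
momentum are studied in \cite{ersav,sagawa}.

Zhang, Zhang and Lin \cite{zzl} combine the pullback correction \(B\) of
\cite{pbsav} with momentum \(\beta\) and a nonincreasing mobility \(M\). Their
convergence theorem \cite[Theorem~3.11]{zzl} gives a geometric rate under four
restrictions: the run starts near a minimizer \(\theta_*\), the Hessian \(H_*\)
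there is positive definite, the mobility is fixed, and
\begin{equation}
  H_*\prec 2B(\theta_*)+\frac{2(1+\beta)}{\eta}M^{-1}.
  \label{eq:stability}
\end{equation}
Their global results give \(\nabla F\to0\) under hypotheses on the run itself:
a positive lower bound on \(\kappa\) \cite[Theorem~3.12]{zzl}, or a curvature
inequality at every step \cite[Theorem~B.2]{zzl}.

Related results are available for other methods. The heavy-ball method
\cite{polyak} converges near Kurdyka--\L{}ojasiewicz (KL) minima for
\(\eta<2(1-\beta)/L\) \cite{ochs}. The full range \(\eta<2(1+\beta)/L\) is
reached for \(C^4\) objectives with the Polyak--\L{}ojasiewicz inequality
\cite{kw}, and with explicit neighborhoods for strongly convex objectives
\cite{kliu}. AdaGrad-Norm tolerates every base step size \cite{wwb,xww}, and it
is the model for the self-correcting behavior that we seek. On the stability
boundary, gradient descent with a fixed step can slow down to the rate
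\(n^{-1/2}\) even at Morse--Bott minima \cite{macdonald,macvidal}.

We keep the algorithm of \cite{zzl} and use only the freedom that it leaves in
the relaxation parameter \(\rho\in[0,1]\). The paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{Convergence for every step size.}
With \(\rho=1-\kappa/4\), Theorem~\ref{thm:main} removes all four restrictions
for coercive objectives whose components are \(C^3\) with Lipschitz gradients.
Its two main ingredients are a proof of the lower bound on \(\kappa\) that is
assumed in \cite{zzl} (Theorem~\ref{thm:ratio}) and a geometric rate that
persists on the stability boundary (Theorem~\ref{thm:iterates}).

\item \textbf{A sharp criterion for the relaxation.}
A monotone rule \(\rho=1-\omega(\kappa)\) prevents stalling for all step sizes
if and only if \(\int_0^1\mathrm dt/\omega(t)=\infty\)
(Theorem~\ref{thm:osgood}). In particular, the hypothesis on \(\kappa\) cannot
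be deleted from \cite[Theorem~3.12]{zzl}.

\item \textbf{Degenerate minima under any relaxation.}
Theorem~\ref{thm:local} contains \cite[Theorem~3.11]{zzl}. Under
\eqref{eq:stability} it allows varying mobilities and every KL minimum of a
\(C^2\) objective, hence every local minimum of an analytic one.
\end{itemize}

Section~\ref{sec:prelim} recalls the method. Section~\ref{sec:analysis} states
the results and gives the short proofs, Section~\ref{sec:quadratic} exhibits
stalling, and Section~\ref{sec:conclusion} lists what remains open. The other
proofs are in \ref{app:proofs} and \ref{app:osgood}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The PB--SAV update with momentum}

Let \(E_i\in C^1(\R^d)\) and \(E_i+C_i>0\). Put \(C=\sum_iC_i\),
\(Q=\sqrt{F+C}\) and \(g=\nabla F\). For \(0\leq\alpha\leq1\) the correction is
\begin{equation}
  B=(1-\alpha)\frac{gg\T}{2Q^2}
   +\alpha\sum_{i=1}^m\frac{\nabla E_i\nabla E_i\T}{2(E_i+C_i)}
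   =D\Psi\T D\Psi ,
  \label{eq:B}
\end{equation}
where \(\Psi\) has the entries \(\sqrt{2(1-\alpha)}\,Q\) and
\(\sqrt{2\alpha(E_i+C_i)}\). The Cauchy--Schwarz inequality gives
\(B\succeq gg\T/(2Q^2)\). A subscript \(n\) denotes evaluation at \(\theta_n\),
a subscript \(*\) evaluation at \(\theta_*\), and \(\norm{x}_A^2=x\T Ax\). We
write \(a\lesssim b\) if \(a\) is at most a constant multiple of \(b\), and
\(a\asymp b\) if also \(b\lesssim a\).

Fix \(\eta>0\) and \(0\leq\beta<1\). The mobilities are symmetric and satisfy
\(0\prec M_{n+1}\preceq M_n\), so they have a limit \(M_\infty\succeq0\). They
may depend on the run. The AMSGrad-type choice \cite{amsgrad,zzl} is diagonal,
starts from \(M_0=\epsilon^{-1}I\), and satisfies
\begin{equation}
  M_{n+1}\succeq\Bigl(\epsilon+\max_{k\leq n}\norm{g_k}\Bigr)^{-1}I .
  \label{eq:amsgrad}
\end{equation}
A \emph{run} starts from any \((\theta_0,p_0)\) with \(q_0=Q_0\). With
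\(\kappa_n=q_n/Q_n\) and \(\Delta_n=M_np_n\), the update of \cite{zzl} is
\begin{subequations}
\label{eq:update}
\begin{gather}
  \eta^{-1}(p_{n+1}-\beta p_n)+B_n\Delta_{n+1}+\kappa_ng_n=0,
  \qquad \theta_{n+1}=\theta_n+\Delta_{n+1},
  \label{eq:balance}\\
  d_{n+1}=\frac{g_n\T\Delta_{n+1}}{2Q_n},\qquad \bar q_{n+1}=q_n+d_{n+1}.
\end{gather}
\end{subequations}
In terms of \(N_n=(\eta M_n)^{-1}\), the first equation reads
\begin{equation}
  (N_{n+1}+B_n)\Delta_{n+1}-\beta N_n\Delta_n+\kappa_ng_n=0 .
  \label{eq:second-order}
\end{equation}

\subsection{Modified energy law and scalar relaxation}

Let \(K_n=\norm{p_n}_{M_n}^2/(2\eta)\), \(\Hc_n=q_n^2+K_n\), and
\(\Dc_n=\Hc_n-\bar q_{n+1}^2-K_{n+1}\). Testing \eqref{eq:balance} with
\(\Delta_{n+1}\) gives the energy law \cite[Theorem~3.6]{zzl},
\begin{equation}
\begin{aligned}
  \Dc_n={}&\frac{\norm{p_n}_{M_n-M_{n+1}}^2
   +\norm{p_{n+1}-\beta p_n}_{M_{n+1}}^2
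   +(1-\beta^2)\norm{p_n}_{M_{n+1}}^2}{2\eta}\\
  &+\norm{\Delta_{n+1}}_{B_n}^2-d_{n+1}^2,
\end{aligned}
\label{eq:law}
\end{equation}
in which \(\norm{\Delta_{n+1}}_{B_n}^2\geq2d_{n+1}^2\). Given
\(\rho_n\in[0,1]\), the new scalar is
\begin{equation}
  q_{n+1}=\min\bigl\{Q_{n+1},\,(\bar q_{n+1}^2+\rho_n\Dc_n)^{1/2}\bigr\}.
  \label{eq:relax}
\end{equation}
Hence \(0\leq\kappa_n\leq1\) and
\begin{equation}
  \Hc_{n+1}=\min\bigl\{Q_{n+1}^2+K_{n+1},\ \Hc_n-(1-\rho_n)\Dc_n\bigr\}.
  \label{eq:H}
\end{equation}
When \(\kappa_{n+1}<1\), both minima are attained by their second entry.

\begin{proposition}
\label{prop:basic}
Every step satisfies
\begin{equation}
  \max\bigl\{(1-\beta^2)K_n,\ (1-\beta^2)K_{n+1},\ d_{n+1}^2\bigr\}
  \leq\Dc_n\leq\Hc_n .
  \label{eq:D-bounds}
\end{equation}
If \(\kappa_{n+1}<1\), then
\begin{equation}
  \Hc_{n+1}\geq\rho_n\Hc_n,\qquad q_{n+1}^2\geq\rho_n(1-\beta^2)K_{n+1}.
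  \label{eq:uncapped}
\end{equation}
If \(M_{n+1}\succeq\mu_{\min}I\succ0\) and \(\norm{B_n}\leq L_B\), then
\begin{equation}
  \kappa_n^2\norm{g_n}^2\leq2\bigl((\eta\mu_{\min})^{-1}+L_B\bigr)\Dc_n .
  \label{eq:grad-D}
\end{equation}
\end{proposition}

\begin{proof}
The expression \(\norm{p'-\beta p}^2+(1-\beta^2)\norm{p}^2\) is symmetric in
\(p\) and \(p'\) for every inner product norm. With \eqref{eq:law} and the
definition of \(\Dc_n\), this gives \eqref{eq:D-bounds}, and
\eqref{eq:uncapped} follows. For \(e=p_{n+1}-\beta p_n\) we have
\[
  \kappa_n\norm{g_n}\leq\frac{\norm e}{\eta}+\sqrt{L_B}\,\norm{\Delta_{n+1}}_{B_n},
  \qquad
  \Dc_n\geq\frac{\mu_{\min}}{2\eta}\norm e^2+\frac12\norm{\Delta_{n+1}}_{B_n}^2 .
\]
The Cauchy--Schwarz inequality yields \eqref{eq:grad-D}.
\end{proof}

\subsection{Regularity of the objective}
\label{sec:regularity}

The global estimates need constants \(L,L_B\) such that, along the run,
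\begin{equation}
  F(\theta_{n+1})\leq F(\theta_n)+g_n\T\Delta_{n+1}+\frac L2\norm{\Delta_{n+1}}^2,
  \qquad \norm{B_n}\leq L_B .
  \label{eq:smooth}
\end{equation}
If each \(\nabla E_i\) is \(L_i\)-Lipschitz on \(\R^d\), then
\(\norm{\nabla E_i}^2\leq2L_i(E_i+C_i)\), and every run satisfies
\eqref{eq:smooth} with \(L=L_B=\sum_iL_i\). If the components are \(C^2\),
every bounded run satisfies it with some constants.

The objective has the \emph{KL property} at a stationary point \(\theta_*\) if
\begin{equation}
  \varphi'(|F(\theta)-F_*|)\,\norm{\nabla F(\theta)}\geq1
  \label{eq:KL}
\end{equation}
for all \(\theta\) near \(\theta_*\) with \(F(\theta)\neq F_*\). Here
\(\varphi\) is continuous and concave on \([0,\infty)\), vanishes at \(0\), and
is \(C^1\) with \(\varphi'>0\) on \((0,\infty)\). The \emph{exponent} is
\(\vartheta\in[\frac12,1)\) if \(\varphi\) is a multiple of
\(t^{1-\vartheta}\). Analytic functions have this property with an exponent
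\cite{loja}, and \(C^1\) functions definable in an o-minimal structure have it
with some \(\varphi\) \cite{kurdyka}.

A stationary point \(\theta_*\) is \emph{Morse--Bott} if the stationary points
near it form a \(C^2\) submanifold \(\Mc\) whose tangent space at each \(w\) is
\(\ker\nabla^2F(w)\). Taylor's formula then gives, near \(\theta_*\),
\begin{equation}
  \operatorname{dist}(\theta,\Mc)\asymp\norm{\nabla F(\theta)},
  \qquad |F(\theta)-F_*|\lesssim\norm{\nabla F(\theta)}^2,
  \label{eq:MB}
\end{equation}
so the exponent is \(\frac12\). Nondegenerate stationary points are
Morse--Bott. So are the local minimizers of a \(C^3\) function near which the
Polyak--\L{}ojasiewicz inequality \(F-F_*\lesssim\norm{\nabla F}^2\) holds
\cite{rb}.

\section{PB--SAV optimization without a step size restriction}
\label{sec:analysis}

\subsection{Relaxation by feedback}

By \eqref{eq:H}, a step removes the fraction \(1-\rho_n\) of \(\Dc_n\) from the
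modified energy. We let this fraction shrink with the ratio:
\begin{equation}
  \rho_n=1-\frac{q_n}{4Q_n}.
  \label{eq:rule}
\end{equation}
The rule needs no additional evaluations. The analysis uses the constants
\begin{equation}
  \Lambda=\frac{\eta L\norm{M_0}}{1-\beta^2},
  \qquad
  \uk=\frac{\sqrt{1-\beta^2}}{2+10\Lambda}.
  \label{eq:constants}
\end{equation}

\begin{theorem}
\label{thm:main}
Let each \(E_i\) be \(C^3\) with an \(L_i\)-Lipschitz gradient, put
\(L=\sum_iL_i\), and let \(F\) have bounded sublevel sets. Use the AMSGrad-type
mobility, or any nonincreasing mobility with \(M_\infty\succ0\). Use the rule
\eqref{eq:rule}, or a constant \(\rho\in[1-\uk/4,1)\). Then the following hold
for all \(\eta>0\), \(\beta\in[0,1)\), \(\alpha\in[0,1]\) and
\((\theta_0,p_0)\).
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The run is bounded, \(\kappa_n\geq\uk\) for all \(n\), and
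\(\sum_n\norm{g_n}^2<\infty\).
\item If the stationary points of \(F\) are Morse--Bott, then \(\theta_n\)
converges to one of them, \(\theta_*\).
\item If in addition \(\ker H_*\subseteq\ker B_*\), then
\(\norm{\theta_n-\theta_*}+\norm{p_n}=O(r^n)\) for some \(r\in(0,1)\).
\end{enumerate}
\end{theorem}

The proof is completed at the end of Section~\ref{sec:iterates}.

\begin{remark}
\label{rem:kernel}
By \eqref{eq:B}, the condition in (iii) holds in each of the following cases:
\(H_*\) is invertible; \(m=1\) or \(\alpha=0\); all \(\nabla E_i(\theta_*)\)
vanish, as at an interpolating minimum; each \(E_i\) is constant on \(\Mc\), as
when \(\Mc\) is an orbit of a common symmetry. In particular, for a strongly
convex \(F\) in this class, every run converges geometrically to the minimizer.
The constants in (iii) depend on the run.
\end{remark}

\subsection{Scalar tracking and unconditional stationarity}

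\subsubsection{The tracking gap}

Write \(h_n=\sqrt{\Hc_n}\) and \(G_n=Q_n-q_n\geq0\). Without momentum and
relaxation, this gap is estimated in \cite[Theorem~2.2]{fengliu}. Relaxation
adds a negative term, which dominates once \(h_n/Q_n\) is small.

\begin{proposition}
\label{prop:gap}
Assume \eqref{eq:smooth}, \(h_n>0\) and \(\kappa_{n+1}<1\). Then
\begin{equation}
  G_{n+1}\leq G_n+\frac{\Dc_n}{2}\Bigl(\frac{\Lambda}{Q_n}-\frac{\rho_n}{h_n}\Bigr),
  \qquad
  G_{n+1}\leq G_n+\sqrt\Lambda\,h_n .
  \label{eq:gap}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:D-bounds},
\(\frac L2\norm{\Delta_{n+1}}^2\leq\eta L\norm{M_0}K_{n+1}\leq\Lambda\Dc_n\).
Thus \(Q_{n+1}^2\leq Q_n^2+2Q_nd_{n+1}+\Lambda\Dc_n\). Since
\(Q_n+d_{n+1}=G_n+\bar q_{n+1}\), concavity and subadditivity of the square
root give
\[
  Q_{n+1}\leq G_n+|\bar q_{n+1}|
  +\min\Bigl\{\frac{\Lambda\Dc_n}{2Q_n},\sqrt{\Lambda\Dc_n}\Bigr\}.
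\]
Moreover, \(q_{n+1}^2-\bar q_{n+1}^2=\rho_n\Dc_n\) and
\(|\bar q_{n+1}|\leq q_{n+1}\leq h_n\), so
\(q_{n+1}\geq|\bar q_{n+1}|+\rho_n\Dc_n/(2h_n)\). Subtract the two bounds and
use \(\Dc_n\leq h_n^2\).
\end{proof}

\subsubsection{A lower bound for the ratio}

\begin{theorem}
\label{thm:ratio}
Assume \eqref{eq:smooth} and \(1-\rho_n\leq\frac14\max\{\kappa_n,\uk\}\) for
all \(n\). Then, for all \(n\),
\begin{equation}
  \kappa_n\geq\uk,\qquad F(\theta_n)+C\leq\uk^{-2}\Hc_0 .
  \label{eq:ratio}
\end{equation}
\end{theorem}

\begin{proof}
Let \(X=6\Lambda+\frac12\). We prove by induction that \(G_n\leq Xh_n\) and
\(\kappa_n\geq\uk\). Both hold whenever \(\kappa_n=1\), in particular for
\(n=0\). Suppose that they hold at \(n\) and that \(\kappa_{n+1}<1\). Then
\(h_n>0\) and \(1-\rho_n\leq\kappa_n/4\leq\frac14\).

If \(Q_n\geq4\Lambda h_n\), the first bound in \eqref{eq:gap} gives
\(G_{n+1}\leq G_n-\Dc_n/(4h_n)\). By \eqref{eq:H} and \(\kappa_n\leq h_n/Q_n\),
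\[
  1-\frac{h_{n+1}}{h_n}\leq1-\frac{h_{n+1}^2}{h_n^2}
  =\frac{(1-\rho_n)\Dc_n}{h_n^2}\leq\frac{\Dc_n}{4Q_nh_n}.
\]
As \(G_n\leq Q_n\), it follows that
\(G_{n+1}\leq G_nh_{n+1}/h_n\leq Xh_{n+1}\).

If \(Q_n<4\Lambda h_n\), the second bound in \eqref{eq:gap} and
\eqref{eq:uncapped} give
\[
  G_{n+1}\leq(4\Lambda+\sqrt\Lambda)h_n
  \leq\tfrac2{\sqrt3}\bigl(5\Lambda+\tfrac14\bigr)h_{n+1}\leq Xh_{n+1}.
\]

In both cases \eqref{eq:uncapped} shows that
\(0<h_{n+1}^2\leq\frac73q_{n+1}^2/(1-\beta^2)\). Therefore
\[
  \frac1{\kappa_{n+1}}=1+\frac{G_{n+1}}{q_{n+1}}
  \leq\frac{1+\sqrt{7/3}\,X}{\sqrt{1-\beta^2}}\leq\frac1{\uk},
\]
which closes the induction. Finally, \(Q_n=q_n/\kappa_n\leq h_0/\uk\).
\end{proof}

\begin{corollary}
\label{cor:stationarity}
Under the assumptions of Theorem~\ref{thm:ratio}, let
\(\rho_n\leq\bar\rho<1\) and \(M_n\succeq\mu_{\min}I\succ0\). Then
\begin{equation}
  \sum_{n=0}^\infty\norm{g_n}^2
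  \leq\frac{2\bigl((\eta\mu_{\min})^{-1}+L_B\bigr)}{\uk^2(1-\bar\rho)}\,\Hc_0 ,
  \label{eq:sum}
\end{equation}
and hence \(\min_{k<n}\norm{g_k}=O(n^{-1/2})\). For the rule \eqref{eq:rule}
one may take \(1-\bar\rho=\uk/4\). For the AMSGrad-type mobility one may take
\(\mu_{\min}^{-1}=\epsilon+\sqrt{2L_B\Hc_0}/\uk\).
\end{corollary}

\begin{proof}
By \eqref{eq:H}, \((1-\bar\rho)\sum_n\Dc_n\leq\Hc_0\). Combine this with
\eqref{eq:grad-D} and \eqref{eq:ratio}. The last claim follows from
\eqref{eq:amsgrad} and \(\norm{g_n}^2\leq2L_BQ_n^2\), because
Theorem~\ref{thm:ratio} uses no lower bound on the mobility.
\end{proof}

\begin{remark}
The constant \(\uk\) does not involve the shifts \(C_i\) or the initial
objective. Theorem~\ref{thm:ratio} also covers full relaxation,
\(\rho_n\equiv1\), which is used for the Darcy and Burgers problems in
\cite{zzl}. It bounds the true objective of such runs for every step size.
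\end{remark}

\subsubsection{Admissible feedback rules}

The linear dependence on \(\kappa_n\) in \eqref{eq:rule} can hardly be
weakened. The dividing line is an integral condition of Osgood type.

\begin{theorem}
\label{thm:osgood}
Fix \(\beta\in[0,1)\), let \(\omega:(0,1]\to(0,1)\) be nondecreasing, and use
\(\rho_n=1-\omega(\kappa_n)\). If
\begin{equation}
  \int_0^1\frac{\mathrm dt}{\omega(t)}=\infty,
  \label{eq:osgood}
\end{equation}
then every run with \eqref{eq:smooth} and \(\inf_nQ_n>0\) has
\(\inf_n\kappa_n>0\), and \(\sum_n\norm{g_n}^2<\infty\) if \(M_\infty\succ0\).
If \eqref{eq:osgood} fails, then for \(F(\theta)=\theta^2\) and every
sufficiently large \(\eta\) some run converges to a nonstationary point.
\end{theorem}

The first assertion is proved in \ref{app:osgood} and the second in
Proposition~\ref{prop:stall}. Among the rules \(\omega(t)=t^s/4\), exactly
those with \(s\geq1\) are admissible.

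\subsection{Local stability and convergence}

\subsubsection{A midpoint energy}

Let \(\theta_*\) be stationary, with components of class \(C^2\) near it. For
\(\kappa\in(0,1]\) and \(M\succ0\) set
\begin{equation}
  T(\kappa,M)=2B_*+\frac{2(1+\beta)}{\eta}M^{-1}-\kappa H_* ,
  \label{eq:T}
\end{equation}
so that \eqref{eq:stability} means \(T(1,M)\succ0\). With the midpoint
\(y_n=\theta_n-\frac12\Delta_n\), define
\begin{equation}
\begin{aligned}
  W_n&=\kappa\bigl(F(y_n)-F_*\bigr)+\tfrac18\Delta_n\T T(\kappa,M_n)\Delta_n,\\
  b_n&=\norm{\Delta_n}+\norm{\Delta_{n+1}}+\norm{\Delta_{n+2}} .
\end{aligned}
\label{eq:W}
\end{equation}
This is the classical energy of the leapfrog scheme, adapted to
\eqref{eq:second-order}. A trapezoidal counterpart is used for the heavy-ball
method on strongly convex functions in \cite{kliu}, where it is credited to
Orvieto. The next result requires no sign condition on \(H_*\) or on \(T\).

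\begin{proposition}
\label{prop:midpoint}
Fix \(\kappa\in(0,1]\) and a compact set \(\Kc\) of positive definite matrices
on which \(T(\kappa,\cdot)\) is invertible. Let \(F\) have the KL property at
\(\theta_*\). There are \(\varepsilon_0,c>0\) with the following property. Call
\(n\) \emph{regular} if \(M_n,M_{n+1},M_{n+2}\in\Kc\) and each of
\[
  \norm{\theta_n-\theta_*},\quad\norm{\Delta_n},\quad|\kappa_n-\kappa|,\quad
  |\kappa_{n+1}-\kappa|,\quad\norm{M_n-M_{n+2}}
\]
is at most \(\varepsilon_0\). Put
\(\chi(t)=\operatorname{sgn}(t)\bigl(\varphi(|t|/2)+\sqrt{|t|}\bigr)\). Then,
for regular \(n\),
\begin{equation}
  W_n-W_{n+2}\geq c\,b_n^2,\qquad \chi(W_n)-\chi(W_{n+2})\geq c\,b_n,
  \label{eq:descent}
\end{equation}
and \(b_n\chi'(W_j)\geq c\) for each \(j\in\{n,n+2\}\) with \(W_j\neq0\).
\end{proposition}

The proof is in \ref{app:midpoint}. Summing an inequality such as the second
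one in \eqref{eq:descent} is the standard route to finite length and to rates
\cite{absil,ab,ochs}.

\subsubsection{Degenerate minima under any scalar relaxation}

\begin{theorem}
\label{thm:local}
Let \(\theta_*\) be a local minimizer at which \(F\) has the KL property, with
components of class \(C^2\) near it. Fix \(\bar M\succeq\mu_{\min}I\succ0\) and
assume \(T(1,\bar M)\succ0\). There are \(\delta,c_0>0\) and \(r\in(0,1)\) such
that the following holds for every nonincreasing mobility with
\(\mu_{\min}I\preceq M_n\preceq\bar M\) and every sequence \(\rho_n\in[0,1]\).
If \(a_0=\norm{\theta_0-\theta_*}+\norm{p_0}<\delta\), then \(\theta_n\)
converges to a local minimizer \(\theta_\infty\) with \(F(\theta_\infty)=F_*\),
the scalar has a limit \(q_\infty>0\), and
\begin{equation}
  \sum_n\norm{\Delta_n}\leq c_0\bigl(a_0+\varphi(a_0^2)\bigr),
  \qquad 0\leq Q_*-q_\infty\leq c_0a_0^2 .
  \label{eq:local}
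\end{equation}
If \(F\) has exponent \(\vartheta\) at \(\theta_*\), then
\begin{equation}
  \norm{\theta_n-\theta_\infty}+\norm{p_n}\leq
  \begin{cases}
    c_0r^na_0, & \vartheta=\frac12,\\
    O\bigl(n^{-(1-\vartheta)/(2\vartheta-1)}\bigr), & \frac12<\vartheta<1 .
  \end{cases}
  \label{eq:rates}
\end{equation}
Conversely, let \(T(1,\bar M)\) be invertible but not positive definite, and
let \(M_n\equiv\bar M\). Then there is \(\varepsilon>0\) such that some initial
states with arbitrarily small \(a_0\) give
\(\sum_n\norm{\Delta_n}>\varepsilon\) for every relaxation sequence.
\end{theorem}

The proof is in \ref{app:local}.

\begin{remark}
For \(H_*\succ0\) and \(M_n\equiv\bar M\) we have \(\vartheta=\frac12\) and
\(\theta_\infty=\theta_*\), which is \cite[Theorem~3.11]{zzl}. The matrix
\(T(1,\bar M)\) is singular for at most \(d\) step sizes, and for all others
the condition is necessary and sufficient. With \(B_n=0\), \(\kappa_n=1\) and
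\(M_n=I\), the proof also applies to the heavy-ball method. It gives local
convergence at every \(C^2\) KL minimum for
\(\eta\lambda_{\max}(H_*)<2(1+\beta)\), and so combines the degeneracy allowed
in \cite{ochs} with the step sizes of \cite{kw}. Unlike \cite{kw}, it does not
identify the optimal \(r\).
\end{remark}

\subsection{Convergence of the iterates}
\label{sec:iterates}

A run with a large step size selects its own limiting ratio, and nothing keeps
the corresponding matrix \eqref{eq:T} invertible. Parts (b) and (c) below make
no assumption on that matrix.

\begin{theorem}
\label{thm:iterates}
Consider a run with \(\inf_n\kappa_n>0\), \(\sup_n\rho_n<1\),
\(\sup_n\norm{B_n}<\infty\) and \(M_\infty\succ0\). Then \(q_n\) has a limit
\(q_\infty\), and every accumulation point \(\theta_*\) is stationary. Fix one
and put \(\kappa_*=q_\infty/Q_*\).
\begin{enumerate}[label=(\alph*),leftmargin=*]
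\item Let the components be \(C^2\) near \(\theta_*\), let \(F\) have the KL
property there, and let \(T(\kappa_*,M_\infty)\) be invertible. Then
\(\sum_n\norm{\Delta_n}<\infty\) and \(\theta_n\to\theta_*\). The rate is
geometric for the exponent \(\frac12\), and as in \eqref{eq:rates} for larger
exponents.
\item If the components are \(C^3\) near \(\theta_*\) and \(\theta_*\) is
Morse--Bott, then \(\theta_n\to\theta_*\).
\item If in (b) also \(\ker H_*\subseteq\ker B_*\), then
\(\norm{\theta_n-\theta_*}+\norm{p_n}=O(r^n)\) for some \(r\in(0,1)\).
\end{enumerate}
\end{theorem}

The proofs are in \ref{app:iterates} and \ref{app:geometric}. The idea for (c)
is that a singular \(T\) corresponds to modes with multiplier \(-1\). At time
\(n\) the ratio exceeds its limit by an amount comparable to the energy that is
still to be dissipated. If those modes decayed slowly, this excess would make
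them grow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every run satisfies \eqref{eq:smooth}, and both choices of \(\rho_n\) satisfy
the hypothesis of Theorem~\ref{thm:ratio}. That theorem and
Corollary~\ref{cor:stationarity} give (i), together with \(\sup_n\rho_n<1\) and
\(M_\infty\succ0\). The run is bounded and so has an accumulation point.
Parts (b) and (c) of Theorem~\ref{thm:iterates} give (ii) and (iii).
\end{proof}

\section{Quadratic problem: stalling at a nonstationary point}
\label{sec:quadratic}

The following example can be analyzed without computation. Its initial point
tends to the minimizer as \(\eta\to\infty\).

\begin{proposition}
\label{prop:stall}
Let \(d=m=1\), \(F(\theta)=\theta^2\), \(C=1\), \(M_n\equiv1\), \(p_0=0\) and
\(\theta_0=\eta^{-1/2}\), and fix \(\beta\in[0,1)\). Suppose either that
\(\rho_n\leq\bar\rho\) for a fixed \(\bar\rho<1\), or that
\(\rho_n=1-\omega(\kappa_n)\) for a nondecreasing \(\omega:(0,1]\to(0,1)\)
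violating \eqref{eq:osgood}. For all sufficiently large \(\eta\), the iterates
converge to a point with \(|\theta_\infty|\geq\frac13\sqrt\eta-\frac12\).
\end{proposition}

\begin{proof}
In the first case set \(\omega\equiv1-\bar\rho\) and \(\gamma=1\). In the
second case set
\begin{equation}
  \gamma^2=1+\frac1{(1-\omega(1))(1-\beta^2)},
  \label{eq:gamma}
\end{equation}
so that \(h_n\leq\gamma q_n\) whenever \(\kappa_n<1\), by \eqref{eq:uncapped}.

Let \(\eta\geq1\). Then \(h_n\leq h_0\leq\sqrt2\) and
\(B=2\theta^2/(1+\theta^2)\leq2\). Since \(\eta B_0\leq2\), the first step
gives \(Y:=|\theta_1|\geq\frac23\sqrt\eta-1\). Take \(\eta\) so large that
\(Y\geq4\), and consider \(n\geq1\) with \(|\theta_n-\theta_1|\leq Y/2\). Then
\(\sqrt2<Q_n\leq2Y\) and \(|g_n|\geq\sqrt2\,Q_n\). In particular
\(\kappa_n<1\), and in both cases \(1-\rho_n\geq\omega(h_n/(2\gamma Y))\).

By \eqref{eq:grad-D}, \(q_n^2\leq3\Dc_n\). Hence \eqref{eq:D-bounds} gives
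\(h_n^2\leq c_\beta\Dc_n\) with \(c_\beta=3+(1-\beta^2)^{-1}\), and also
\(|\Delta_{n+1}|\leq\sqrt2\,|d_{n+1}|\leq\sqrt{2\Dc_n}\). If \(h_n=0\), the run
has stopped. Otherwise \((1-\rho_n)\Dc_n\leq2h_n(h_n-h_{n+1})\) yields
\[
  |\Delta_{n+1}|\leq\sqrt{2c_\beta}\,\frac{\Dc_n}{h_n}
  \leq2\sqrt{2c_\beta}\int_{h_{n+1}}^{h_n}\frac{\mathrm dh}{\omega(h/(2\gamma Y))}.
\]
The sum of these increments is at most
\[
  4\gamma\sqrt{2c_\beta}\,Y\int_0^{1/(\sqrt2\gamma Y)}\frac{\mathrm dt}{\omega(t)},
\]
which is below \(Y/2\) for large \(\eta\). By induction the run stays within
\(Y/2\) of \(\theta_1\) and has finite length, so \(|\theta_\infty|\geq Y/2\).
\end{proof}

\begin{remark}
Full relaxation fails for the opposite reason. With \(\beta=0\) and
\(\rho_n\equiv1\) in this example, \eqref{eq:H} gives \(q_n\geq1\). If
\(\theta_n\to0\), then \(\kappa_n\to1\) and the multiplier of \(\theta_n\)
tends to \(1-2\eta\). For \(\eta>1\) the run can therefore reach the minimizer
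only by landing on it exactly.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

With the relaxation \(\rho=1-q/(4Q)\), the unconditional energy stability of
the PB--SAV optimizer becomes unconditional stationarity. On coercive
Morse--Bott objectives it becomes convergence of the iterates, with a geometric
rate in the cases of Remark~\ref{rem:kernel}. The integral condition
\eqref{eq:osgood} separates the feedback rules that prevent stalling from those
that do not. Under arbitrary relaxation, the linear stability condition
governs local convergence at degenerate minima as well.

Two cases with singular \(T(\kappa_*,M_\infty)\) are not decided here:
convergence at accumulation points that are not Morse--Bott, and the rate when
\(\ker H_*\not\subseteq\ker B_*\). The global results do not exclude saddle
points as limits. For components without Lipschitz gradients they apply to
bounded runs. We have not tested the rule numerically.

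\appendix

\section{Convergence proofs}
\label{app:proofs}

\subsection{Proof of the midpoint energy estimate}
\label{app:midpoint}

\begin{proof}[Proof of Proposition~\ref{prop:midpoint}]
Here \(o(\cdot)\) refers to \(\varepsilon_0\to0\), uniformly over regular
indices. Put \(A=N_n+B_*\), \(P=\beta N_n\) and
\(T=T(\kappa,M_n)=2(A+P)-\kappa H_*\). By \eqref{eq:second-order},
\(b_n=O(\varepsilon_0)\), \(\norm{g_n}+\norm{g_{n+1}}\lesssim b_n\), and
\begin{equation}
  \kappa g_j=-A\Delta_{j+1}+P\Delta_j+o(b_n),\qquad j=n,n+1 .
  \label{eq:frozen}
\end{equation}
Let \(s_j=\Delta_j+\Delta_{j+1}\). Since \(y_j=\theta_j-\frac12\Delta_j\) and
\(y_{j+1}=\theta_j+\frac12\Delta_{j+1}\), Taylor's formula at \(\theta_j\)
gives
\[
  F(y_{j+1})-F(y_j)=\tfrac12g_j\T s_j
  +\tfrac18\bigl(\Delta_{j+1}\T H_*\Delta_{j+1}-\Delta_j\T H_*\Delta_j\bigr)+o(b_n^2).
\]
Insert \eqref{eq:frozen} and use
\(2(A\Delta_{j+1}-P\Delta_j)=(A+P)(\Delta_{j+1}-\Delta_j)+(A-P)s_j\). Replacing
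\(M_n\) by \(M_{n+1}\) or \(M_{n+2}\) changes \(T\) by \(o(1)\), so
\begin{equation}
  W_{j+1}-W_j=-\tfrac14\norm{s_j}_{A-P}^2+o(b_n^2),\qquad j=n,n+1,
  \label{eq:one-step}
\end{equation}
where \(A-P\succeq(1-\beta)N_n\succ0\). Next subtract the two equations
\eqref{eq:frozen} and use \(g_{n+1}-g_n=H_*\Delta_{n+1}+o(b_n)\). The result is
\[
  T\Delta_{n+1}=As_{n+1}+Ps_n+o(b_n).
\]
As \(T^{-1}\) is bounded on \(\Kc\), we get
\(b_n\lesssim\norm{s_n}+\norm{s_{n+1}}\) for small \(\varepsilon_0\). Adding
the two relations \eqref{eq:one-step} proves the first inequality in
\eqref{eq:descent}.

Let \(j\in\{n,n+2\}\) and \(W_j\neq0\). We have
\(\norm{\nabla F(y_j)}\lesssim b_n\). If \(|F(y_j)-F_*|\geq|W_j|/2\), then
\eqref{eq:KL} and concavity give \(b_n\varphi'(|W_j|/2)\gtrsim1\). Otherwise
\eqref{eq:W} gives \(b_n^2\gtrsim|W_j|\). In both cases
\(b_n\chi'(W_j)\gtrsim1\). Since \(\chi'(t)\) is a nonincreasing function of
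\(|t|\), the same bound holds at every nonzero \(t\in[W_{n+2},W_n]\).
Integration over this interval gives
\(b_n\bigl(\chi(W_n)-\chi(W_{n+2})\bigr)\gtrsim W_n-W_{n+2}\gtrsim b_n^2\).
This is the second inequality if \(b_n>0\). If \(b_n=0\), that inequality holds
because \(\chi\) is increasing.
\end{proof}

\subsection{Local convergence at degenerate minima}
\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Apply Proposition~\ref{prop:midpoint} with \(\kappa=1\) and
\(\Kc=\{M:\mu_{\min}I\preceq M\preceq\bar M\}\), on which
\(T(1,M)\succeq T(1,\bar M)\succ0\). Constants are independent of the run. Put
\(\ell_n=\norm{\theta_0-\theta_*}+\sum_{k=0}^n\norm{\Delta_k}\), and suppose
that \(\ell_n\leq\varepsilon_1\) for an even \(n\), where \(\varepsilon_1>0\)
is small and fixed. Then \(\ell_{n+2}\lesssim\varepsilon_1\) by
\eqref{eq:second-order}.

We first control the scalar. For \(j\leq n+2\) we have \(Q_j\geq Q_*\), so
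\eqref{eq:H} gives \(\Hc_j\geq Q_*^2-\sum_{k<j}\Dc_k\) by induction. By
\eqref{eq:law}, \(\Dc_k\lesssim\norm{\Delta_k}^2+\norm{\Delta_{k+1}}^2\). Hence
\begin{equation}
  Q_*^2-q_j^2\lesssim\sum_{k\leq j}\norm{\Delta_k}^2,\qquad j\leq n+2,
  \label{eq:scalar-drift}
\end{equation}
and \(1-\kappa_j\lesssim\varepsilon_1^2\). Every \(k\leq n\) is therefore
regular unless \(\norm{M_k-M_{k+2}}>\varepsilon_0\). The mobility is
nonincreasing, so at most \(\operatorname{tr}\bar M/\varepsilon_0\) even
indices are exceptional in this way.

Near a local minimizer of a \(C^2\) function,
\(\norm{\nabla F}^2\lesssim F-F_*\). With Taylor's formula,
\eqref{eq:second-order} and \(T\succ0\), this gives, for all \(k\leq n\),
\[
  W_k\asymp F(\theta_k)-F_*+\norm{\Delta_k}^2,\qquad
  0\leq W_{k+2}\lesssim W_k,\qquad b_k^2\lesssim W_k .
\]
Along even indices, \(W_k\) thus does not increase, except for a bounded number
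of times when it grows by a bounded factor. It follows that
\(W_k\lesssim W_0\lesssim a_0^2\). Sum \eqref{eq:descent} over each block of
regular even indices, and use \(b_k^2\lesssim W_k\) at the exceptional ones.
By concavity of \(\varphi\),
\begin{equation}
  \sum_{k\leq n+2}\norm{\Delta_k}^2\lesssim a_0^2,\qquad
  \ell_{n+2}\lesssim a_0+\varphi(a_0^2).
  \label{eq:bootstrap}
\end{equation}
For small \(\delta\) we have \(\ell_0\leq\varepsilon_1\), and
\eqref{eq:bootstrap} gives \(\ell_{n+2}\leq\varepsilon_1\). Thus
\eqref{eq:bootstrap} holds for all even \(n\).

The run has finite length, and its limit is stationary by
\eqref{eq:second-order}. Inequality \eqref{eq:KL} then forces
\(F(\theta_\infty)=F_*\), so \(\theta_\infty\) is a local minimizer. The
sequence \(q_n^2=\Hc_n-K_n\) converges and \(q_\infty\leq Q_*\). Now
\eqref{eq:scalar-drift} and \eqref{eq:bootstrap} give \eqref{eq:local}.

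With exponent \(\vartheta\), Proposition~\ref{prop:midpoint} gives
\(W_k^\vartheta\lesssim b_k\), and hence
\(W_{k+2}\leq W_k-c'W_k^{2\vartheta}\), at regular \(k\). For
\(\vartheta=\frac12\) this yields \(W_k\lesssim r^{2k}a_0^2\) along even \(k\).
For \(\vartheta>\frac12\), as long as \(W_k>0\), the quantity
\(W_k^{1-2\vartheta}\) grows by at least \((2\vartheta-1)c'\) at each regular
even index, so \(W_k=O(k^{-1/(2\vartheta-1)})\). The summation above, started
at \(k\), gives \(\sum_{j\geq k}\norm{\Delta_j}\lesssim W_k^{1-\vartheta}\).
This proves \eqref{eq:rates}.

For the converse take \(\Kc=\{\bar M\}\) and \(v\) with
\(v\T T(1,\bar M)v<0\). Start from \(\Delta_0=tv\) and
\(\theta_0=\theta_*+tv/2\) with \(t>0\) small, so that \(W_0<0\). Suppose that
\(\ell_n\leq\varepsilon_1\) for all \(n\). The proof of
\eqref{eq:scalar-drift} did not use the sign of \(T\), so all indices are
regular and \(W_{2n}\leq W_0<0\). But \(\Delta_n\to0\) and \(F(y_n)\geq F_*\)
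give \(\liminf_nW_n\geq0\), a contradiction. Thus
\(\varepsilon=\varepsilon_1/2\) has the stated property.
\end{proof}

\subsection{Convergence to an accumulation point}
\label{app:iterates}

\begin{proof}[Proof of Theorem~\ref{thm:iterates}(a),(b)]
Constants may now depend on the run. Put
\[
  r_n=\norm{g_n}+\norm{\Delta_n},\qquad \nu_n=\norm{N_{n+1}-N_n},\qquad
  N=(\eta M_\infty)^{-1}.
\]
Proposition~\ref{prop:basic}, \eqref{eq:H} and \eqref{eq:second-order} give
\begin{equation}
  r_n^2\lesssim\Dc_n\lesssim\Hc_n-\Hc_{n+1},\qquad
  \norm{\Delta_{n+1}}\lesssim r_n .
  \label{eq:r}
\end{equation}
Thus \(\sum_nr_n^2<\infty\), \(\theta_*\) is stationary, and
\(q_n^2=\Hc_n-K_n\) converges. Passing to a subsequence shows that
\(\kappa_*\in(0,1]\). Since \(N_n\) increases to \(N\), taking traces gives
\(\sum_n\nu_n<\infty\).

(a) Apply Proposition~\ref{prop:midpoint} with \(\kappa=\kappa_*\) and a small
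closed ball \(\Kc\) about \(M_\infty\). There is \(\varepsilon_1>0\) such that
every large \(n\) with \(\norm{\theta_n-\theta_*}\leq\varepsilon_1\) is
regular. Since \(b_n\to0\), the last assertion of that proposition shows that
\(W_n,W_{n+2}\to0\) along regular indices. Choose a large \(n_1\) with
\(\norm{\theta_{n_1}-\theta_*}\leq\varepsilon_1/2\). If
\(n_1,n_1+2,\ldots,n\) are regular, then
\[
  b_{n_1}+b_{n_1+2}+\cdots+b_n
  \leq c^{-1}\bigl(\chi(W_{n_1})-\chi(W_{n+2})\bigr)\leq\varepsilon_1/2,
\]
so \(n+2\) is regular. The run therefore has finite length and converges to
\(\theta_*\). The sequence \(W_{n_1+2k}\) decreases to zero, and the rates
follow as in \ref{app:local}.

(b) Translate so that \(\theta_*=0\), and put \(R=(1-\beta)N+B_*\succ0\). For
\(w\in\Mc\) near \(0\), let \(U(w)\) be a \(C^1\) matrix function whose columns
form a basis of \(\ker\nabla^2F(w)\). Define
\[
  \Phi(w;\theta,\Delta,\tilde N)=U(w)\T
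  \bigl[\bigl((1-\beta)\tilde N+B(w)\bigr)(\theta-w)+\beta\tilde N\Delta\bigr].
\]
At \((0;0,0,N)\) the derivative in \(w\) is the restriction of \(-U(0)\T R\) to
\(\ker H_*\), which is invertible. The equation \(\Phi=0\) therefore determines
\(w\in\Mc\) locally as a \(C^1\) function of \((\theta,\Delta,\tilde N)\), with
\(w=\theta\) when \(\theta\in\Mc\) and \(\Delta=0\). If \(\Mc\) is a point,
then \(w=0\).

For large \(n\) with \(\theta_n\) near \(0\), write
\(\Phi_n=\Phi(\,\cdot\,;\theta_n,\Delta_n,N_n)\), let \(w_n\) be its zero, and
put \(x_n=\theta_n-w_n\) and \(\zeta_n=w_{n+1}-w_n\). By \eqref{eq:MB},
\begin{equation}
  \norm{x_n}+\norm{\Delta_n}\asymp r_n .
  \label{eq:x}
\end{equation}
Subtracting \(\Phi_n(w_n)=0\), and using \eqref{eq:second-order} and
\(U(w)\T\nabla^2F(w)=0\), we obtain
\begin{equation}
\begin{aligned}
  \Phi_{n+1}(w_n)=U(w_n)\T\bigl[&(1-\beta)(N_{n+1}-N_n)x_n
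  -\kappa_n\bigl(g_n-\nabla^2F(w_n)x_n\bigr)\\
  &-\bigl(B(\theta_n)-B(w_n)\bigr)\Delta_{n+1}\bigr].
\end{aligned}
\label{eq:Phi}
\end{equation}
Since \(\Phi_{n+1}(w_{n+1})=0\) and \(\Phi_{n+1}\) has a uniformly Lipschitz
local inverse,
\begin{equation}
  \norm{\zeta_n}\lesssim r_n^2+\nu_nr_n .
  \label{eq:zeta}
\end{equation}
The right side is summable and \(r_n\to0\). Start at a large index at which
\(\theta_n\) is very close to \(0\). By induction, \eqref{eq:x} and
\eqref{eq:zeta} keep all later iterates in the neighborhood where these
estimates hold. Then \(w_n\) converges and \(x_n\to0\), so \(\theta_n\)
converges, necessarily to \(0\).
\end{proof}

\subsection{The geometric rate on the stability boundary}
\label{app:geometric}

For gradient descent, oscillations normal to a manifold of minimizers are known
to drive a drift that lowers the sharpness \cite{arora,damian,macdonald}.
Step~4 below is the counterpart of this fact for \eqref{eq:second-order}. The
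term \(t_nr_n^2\), which comes from the auxiliary scalar, is what excludes slow
convergence.

\begin{proof}[Proof of Theorem~\ref{thm:iterates}(c)]
We keep the notation of the proof of (b), with \(n\) large and \(o(\cdot)\)
referring to \(n\to\infty\). Write \(\kappa=\kappa_*\), \(H=H_*\),
\[
  A=N+B_*,\qquad P=\beta N,\qquad R=A-P,\qquad T=2(A+P)-\kappa H .
\]
Let \(H'[\cdot]\) and \(B'[\cdot]\) be the derivatives of \(\nabla^2F\) and
\(B\) at \(0\), and let \(T'=2B'-\kappa H'\). Define
\[
  Z_n=N-N_n\succeq0,\quad t_n=\Hc_n-q_\infty^2,\quad
  \tau_n=\sum_{k\geq n}r_k^2,\quad \bar r_n=\sup_{k\geq n}r_k .
\]
All four tend to zero. We may assume \(\bar r_n>0\) for all \(n\). By
\eqref{eq:r} and \eqref{eq:zeta},
\begin{equation}
  \tau_n\lesssim t_n,\qquad \norm{w_n}\lesssim\tau_n+\bar r_n .
  \label{eq:tails}
\end{equation}
Since \(\kappa_n^2=(q_\infty^2+t_n-K_n)/Q_n^2\) and \(Q_n^2=Q_*^2+O(r_n^2)\),
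\begin{equation}
  \kappa_n-\kappa=\gamma_nt_n+O(r_n^2),\qquad
  \gamma_n=\frac1{(\kappa_n+\kappa)Q_*^2}\asymp1 .
  \label{eq:excess}
\end{equation}

\emph{Step 1: the linear part.}
Define \(\Lc(x,\Delta)=(x+\Delta^+,\Delta^+)\), where
\(A\Delta^+=P\Delta-\kappa Hx\). The states \(z_n=(x_n,\Delta_n)\) satisfy
\begin{equation}
  z_{n+1}=\Lc z_n+(A^{-1}f_n-\zeta_n,\ A^{-1}f_n),
  \label{eq:z}
\end{equation}
where, by \eqref{eq:second-order},
\begin{equation}
\begin{aligned}
  f_n={}&Z_{n+1}\Delta_{n+1}-\beta Z_n\Delta_n-(B_n-B_*)\Delta_{n+1}\\
  &-(\kappa_n-\kappa)g_n-\kappa(g_n-Hx_n).
\end{aligned}
\label{eq:f}
\end{equation}
As \(\nabla F(w_n)=0\), Taylor's formula gives
\begin{equation}
\begin{aligned}
  B_n-B_*&=B'[w_n+x_n]+o(\norm{w_n}+r_n),\\
  g_n-Hx_n&=H'[w_n+\tfrac12x_n]x_n+o\bigl((\norm{w_n}+r_n)r_n\bigr).
\end{aligned}
\label{eq:taylor}
\end{equation}

An eigenvector \((x,\Delta)\) of \(\Lc\) with \(|\lambda|=1\) satisfies
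\(\Delta=(1-\bar\lambda)x\) and
\([(\lambda-1)A-(1-\bar\lambda)P+\kappa H]x=0\). Multiplying by \(\bar x\T\)
and taking imaginary parts gives
\((\operatorname{Im}\lambda)\,\bar x\T Rx=0\), so \(\lambda=\pm1\). The
eigenvectors for \(1\) are \((\xi,0)\) with \(\xi\in\ker H\). Those for \(-1\)
are \((v,2v)\) with \(v\in\ker T\).

For \(z=(x,\Delta)\) put \(\pi_+z=Rx+P\Delta\) and \(\pi_-z=(A+P)x-P\Delta\).
For \(\xi\in\ker H\) and \(v\in\ker T\), direct calculation gives
\begin{equation}
\begin{aligned}
  \pi_+\Lc z&=\pi_+z-\kappa Hx, &\qquad \pi_+(\xi+v,2v)&=R\xi+\tfrac\kappa2Hv,\\
  \pi_-\Lc z&=-\pi_-z+Tx, &\qquad \pi_-(\xi+v,2v)&=Rv+\tfrac12T\xi .
\end{aligned}
\label{eq:pi}
\end{equation}
Since \(R\succ0\), the space
\(\mathcal X=\{z:\pi_+z\perp\ker H,\ \pi_-z\perp\ker T\}\) is therefore an
invariant complement of the two eigenspaces. The restriction of \(\Lc\) to
\(\mathcal X\) has no eigenvalue of modulus one. Decompose
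\[
  z_n=(\xi_n,0)+(v_n,2v_n)+u_n,\qquad
  \xi_n\in\ker H,\quad v_n\in\ker T,\quad u_n\in\mathcal X,
\]
and set
\[
  e_n=\norm{u_n}+\norm{\xi_n}+\norm{f_n},\qquad
  \sigma_n=\norm{Z_nv_n}+(t_n+\norm{w_n}+r_n+\nu_n)r_n .
\]
By the decomposition and \eqref{eq:z},
\begin{equation}
  x_n=v_n+O(e_n),\quad \Delta_n=2v_n+O(e_n),\quad \Delta_{n+1}=-2v_n+O(e_n).
  \label{eq:leading}
\end{equation}
By \eqref{eq:pi}, \(U(0)\T R\xi_n=U(0)\T\pi_+z_n\). Comparison with
\(\Phi_n(w_n)=0\) gives
\(\norm{\xi_n}\lesssim\norm{w_n}r_n+\norm{Z_nx_n}+\norm{Z_n\Delta_n}\).
Together with \eqref{eq:zeta}, \eqref{eq:excess}, \eqref{eq:f},
\eqref{eq:taylor} and \eqref{eq:leading}, this bounds
\(\norm{\xi_n}+\norm{f_n}+\norm{\zeta_n}\) by \(O(\sigma_n)+o(e_n)\). After
absorption,
\begin{equation}
  \norm{\xi_n}+\norm{f_n}+\norm{\zeta_n}
  =O(\sigma_n)+o(\norm{u_n})=o(r_n).
  \label{eq:small}
\end{equation}

\emph{Step 2: error terms.}
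Put
\[
  J_n=t_nr_n^2+v_n\T Z_nv_n,\qquad S_n=\sum_{k\geq n}J_k<\infty,\qquad
  \Omega_n=S_n+\bar r_n^2 .
\]
By \eqref{eq:tails}, \(S_n\gtrsim\sum_{k\geq n}\tau_kr_k^2\geq\tau_n^2/2\), and
so \((\tau_n+\bar r_n)^2\lesssim\Omega_n\). Call a sequence \emph{negligible}
if its sum over \(k\geq n\) is \(o(\Omega_n)\), and let \(\mathcal N_k\) denote
any such sequence. By \eqref{eq:tails} and \(\sum_k\nu_k<\infty\), all
sequences of the forms
\[
  o(J_k),\qquad o\bigl((\norm{w_k}+r_k)r_k^2\bigr),\qquad
  O\bigl(\nu_k(\norm{w_k}+r_k)r_k\bigr)
\]
are negligible. So is \(\sigma_k^2\), because
\(\norm{Z_kv_k}^2\leq\norm{Z_k}\,v_k\T Z_kv_k\).

Project \eqref{eq:z} onto \(\mathcal X\). Solve forward on the stable subspace
and, using \(u_k\to0\), backward on the unstable one. For some
\(\lambda_0\in(0,1)\) and all \(k\geq n\), this gives
\begin{equation}
  \norm{u_k}\lesssim\lambda_0^{k-n}\norm{u_n}
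  +\sum_{j\geq n}\lambda_0^{|k-j|}\bigl(\norm{f_j}+\norm{\zeta_j}\bigr).
  \label{eq:dichotomy}
\end{equation}
Apply Young's convolution inequality and \eqref{eq:small}, and absorb the
finite term \(o(1)\sum_{k\geq n}\norm{u_k}^2\). The result is
\begin{equation}
  \sum_{k\geq n}e_k^2\leq O(\norm{u_n}^2)+o(\Omega_n).
  \label{eq:e}
\end{equation}

\emph{Step 3: the oscillating modes.}
For \(v\in\ker T\) we have \((A+P)v=\frac\kappa2Hv\). Applying \(v\T\pi_-\) to
\eqref{eq:z} therefore gives
\begin{equation}
  v\T R(v_{n+1}+v_n)=v\T f_n-\tfrac\kappa2v\T H\zeta_n .
  \label{eq:v}
\end{equation}
The vector \(\zeta_n\) is a chord of \(\Mc\) whose endpoints tend to \(0\), so
\(H\zeta_n=o(\norm{\zeta_n})\). Taking \(v=v_n\) and using \eqref{eq:zeta},
\[
  \norm{v_{n+1}}_R^2-\norm{v_n}_R^2\geq-2v_n\T R(v_{n+1}+v_n)
  =-2v_n\T f_n+\mathcal N_n .
\]
Inserting \eqref{eq:excess}, \eqref{eq:taylor} and \eqref{eq:leading} into
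\eqref{eq:f} yields
\[
\begin{aligned}
  -v_n\T f_n={}&2(1+\beta)v_n\T Z_nv_n+\gamma_nt_n\,v_n\T Hv_n
   -v_n\T T'[w_n]v_n\\
  &+\Gamma(v_n)+O(\sigma_ne_n)+\mathcal N_n,
\end{aligned}
\]
with the cubic form \(\Gamma(v)=\frac\kappa2v\T H'[v]v-2v\T B'[v]v\). By
\eqref{eq:v} and \eqref{eq:small}, \(v_{k+1}+v_k=o(r_k)\). As \(\Gamma\) is
odd,
\[
  2\sum_{k\geq n}\Gamma(v_k)
  =\Gamma(v_n)+\sum_{k\geq n}\bigl(\Gamma(v_k)+\Gamma(v_{k+1})\bigr)
  =O(\bar r_n^3)+\sum_{k\geq n}o(r_k^3),
\]
so \(\Gamma(v_n)\) is negligible. Moreover,
\(\kappa v_n\T Hv_n=2\norm{v_n}_{A+P}^2\) and
\(r_n^2\lesssim\norm{v_n}^2+e_n^2\). Hence, for some \(c>0\),
\begin{equation}
  \norm{v_{n+1}}_R^2-\norm{v_n}_R^2
  \geq cJ_n-2v_n\T T'[w_n]v_n-O(e_n^2)+\mathcal N_n .
  \label{eq:v-growth}
\end{equation}

\emph{Step 4: the drift along \(\Mc\).}
From \(\Phi_{n+1}(w_{n+1})=0\) we get
\(U(0)\T R\zeta_n=\Phi_{n+1}(w_n)+o(\norm{\zeta_n})\). Expand \eqref{eq:Phi}
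and use \eqref{eq:leading}. For \(\xi\in\ker H\),
\[
  \xi\T R\zeta_n=2\xi\T B'[v_n]v_n-\tfrac\kappa2\xi\T H'[v_n]v_n
  +\norm\xi\bigl(O(r_ne_n+\nu_nr_n)+o(r_n^2)\bigr).
\]
The third derivative of \(F\) is symmetric, so \(\xi\T H'[v]v=v\T H'[\xi]v\).
The hypothesis \(\ker H\subseteq\ker B_*\) and \eqref{eq:B} give
\(D\Psi(0)\xi=0\), and therefore
\[
  2\xi\T B'[v]v=2\bigl(D^2\Psi(0)[\xi,v]\bigr)\T D\Psi(0)v=v\T B'[\xi]v .
\]
The leading term of \(\xi\T R\zeta_n\) is thus \(\frac12v_n\T T'[\xi]v_n\). Let
\(\xi\) be the orthogonal projection of \(w_n\) onto \(\ker H\), which differs
from \(w_n\) by \(o(\norm{w_n})\). Since \(\norm{\zeta_n}^2=O(\sigma_n^2)\) is
negligible,
\begin{equation}
\begin{aligned}
  v_n\T T'[w_n]v_n&=2w_n\T R\zeta_n+O(\sigma_ne_n)+\mathcal N_n\\
  &=\norm{w_{n+1}}_R^2-\norm{w_n}_R^2+O(e_n^2)+\mathcal N_n .
\end{aligned}
\label{eq:w-growth}
\end{equation}

\emph{Step 5: conclusion.}
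By \eqref{eq:v-growth} and \eqref{eq:w-growth}, the quantity
\(V_n=\norm{v_n}_R^2+2\norm{w_n}_R^2\) satisfies
\[
  V_{n+1}-V_n\geq cJ_n-O(e_n^2)+\mathcal N_n .
\]
Sum from \(n\) to infinity and use \(V_k\to0\) and \eqref{eq:e}:
\[
  V_n+cS_n\leq O(\norm{u_n}^2)+o(S_n+\bar r_n^2).
\]
Hence \(\norm{v_n}\leq O(\norm{u_n})+o(\bar r_n)\). By \eqref{eq:x} and
\(\xi_n=o(r_n)\), the same bound holds for \(r_n\). Taking suprema gives
\(\bar r_n\lesssim\sup_{k\geq n}\norm{u_k}\) for large \(n\). Now
\eqref{eq:dichotomy} and \eqref{eq:small} yield, uniformly in \(j\geq0\),
\[
  \bar r_{n+j}\lesssim\sup_{k\geq n+j}\norm{u_k}
  \lesssim\bigl(\lambda_0^j+o(1)\bigr)\bar r_n .
\]
For a fixed large \(j\) we obtain \(\bar r_{n+j}\leq\bar r_n/2\) for all large
\(n\). Thus \(r_n\) decays geometrically. By \eqref{eq:x} and \eqref{eq:tails},
so do \(\theta_n=w_n+x_n\) and \(p_n\).
\end{proof}

\section{An integral condition for a positive ratio}
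\label{app:osgood}

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:osgood}]
Let \(Q_{\min}=\inf_nQ_n\) and let \(\gamma\) be as in \eqref{eq:gamma}. By
\eqref{eq:uncapped} and induction, \(\kappa_n>0\) for all \(n\), and
\(h_n\leq\gamma q_n\) whenever \(\kappa_n<1\). Condition \eqref{eq:osgood}
implies \(\omega(t)\to0\) as \(t\to0\). Choose \(\kappa_c\in(0,1)\) with
\(\omega(\kappa_c)\leq\frac14\) and \(4\Lambda\gamma\kappa_c\leq1\).

If \(\kappa_n\leq\kappa_c\), then \(Q_n\geq4\Lambda h_n\) and
\(\rho_n\geq\frac34\). By \eqref{eq:gap}, either \(\kappa_{n+1}=1\), so that
\(G_{n+1}=0\), or
\begin{equation}
  G_{n+1}\leq G_n-\frac{\Dc_n}{4h_n}.
  \label{eq:gap-decrease}
\end{equation}
If \(\kappa_n>\kappa_c\), then \(G_{n+1}\leq G_n+\Lambda\Dc_n/(2Q_{\min})\), and
by \eqref{eq:H} the sum of \(\Dc_n\) over all such indices is at most
\(\Hc_0/\omega(\kappa_c)\). Hence \(G_n\) and \(Q_n\) are bounded.

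Suppose that \(h_n\to0\). From some index \(n_0\) on,
\(\kappa_n\leq h_n/Q_{\min}\leq\kappa_c/2\), so \eqref{eq:gap-decrease} holds
and \(h_{n+1}\geq h_n/2\). By \eqref{eq:H},
\(h_n-h_{n+1}\leq\omega(\kappa_n)\Dc_n/h_n\). For \(h\in[h_{n+1},h_n]\) we have
\(\kappa_n\leq2h/Q_{\min}\leq1\). Therefore
\[
  \int_0^{h_{n_0}}\frac{\mathrm dh}{\omega(2h/Q_{\min})}
  \leq\sum_{n\geq n_0}\frac{h_n-h_{n+1}}{\omega(\kappa_n)}
  \leq\sum_{n\geq n_0}\frac{\Dc_n}{h_n}\leq4G_{n_0},
\]
which contradicts \eqref{eq:osgood}. Thus \(h_n\) decreases to some
\(h_\infty>0\), and \(\kappa_n\geq\min\{1,h_\infty/(\gamma\sup_kQ_k)\}\). It
follows that \(\sup_n\rho_n<1\) and \(\sum_n\Dc_n<\infty\). If
\(M_\infty\succ0\), then \eqref{eq:grad-D} gives
\(\sum_n\norm{g_n}^2<\infty\).
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{raissi} M.~Raissi, P.~Perdikaris, G.~E. Karniadakis, Physics-informed
neural networks: A deep learning framework for solving forward and inverse
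problems involving nonlinear partial differential equations, J. Comput. Phys.
378 (2019) 686--707.

\bibitem{sav} J.~Shen, J.~Xu, J.~Yang, The scalar auxiliary variable (SAV)
approach for gradient flows, J. Comput. Phys. 353 (2018) 407--416.

\bibitem{rsav} M.~Jiang, Z.~Zhang, J.~Zhao, Improving the accuracy and
consistency of the scalar auxiliary variable (SAV) method with relaxation,
J. Comput. Phys. 456 (2022) 110954.

\bibitem{aegd} H.~Liu, X.~Tian, AEGD: Adaptive gradient descent with energy,
arXiv:2010.05109 (2020).

\bibitem{aegdm} H.~Liu, X.~Tian, An adaptive gradient method with energy and
momentum, Ann. Appl. Math. 38 (2022) 183--222.

\bibitem{fengliu} L.~Feng, H.~Liu, A generalized energy-based adaptive gradient
method for optimization, arXiv:2512.13537 (2025).

\bibitem{lsz} X.~Liu, J.~Shen, X.~Zhang, An efficient and robust SAV based
algorithm for discrete gradient systems arising from optimizations, SIAM J.
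Sci. Comput. 45 (2023) A2304--A2324.

\bibitem{ersav} S.~Zhang, J.~Zhang, J.~Shen, G.~Lin, An element-wise RSAV
algorithm for unconstrained optimization problems, arXiv:2309.04013 (2023).

\bibitem{sagawa} R.~Sagawa, D.~Furihata, Y.~Miyatake, Accelerating SAV-based
optimization via randomized low-rank Hessian approximation, arXiv:2606.10562
(2026).

\bibitem{zzl} J.~Zhang, S.~Zhang, G.~Lin, A pullback-corrected scalar auxiliary
variable optimizer with momentum and adaptive mobility, arXiv:2609.13569
(2026).

\bibitem{pbsav} S.~Zhang, J.~Shen, SAV schemes with decomposition-induced
pullback corrections for gradient flows, arXiv:2606.18551 (2026).

\bibitem{polyak} B.~T. Polyak, Some methods of speeding up the convergence of
iteration methods, USSR Comput. Math. Math. Phys. 4 (5) (1964) 1--17.

\bibitem{ochs} P.~Ochs, Local convergence of the heavy-ball method and iPiano
for non-convex optimization, J. Optim. Theory Appl. 177 (2018) 153--180.

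\bibitem{kw} S.~Kassing, S.~Weissmann, Polyak's heavy ball method achieves
accelerated local rate of convergence under Polyak--\L{}ojasiewicz inequality,
arXiv:2410.16849 (2024).

\bibitem{kliu} K.~Liu, Q.~Wu, Z.~Sun, M.~Chen, S.~Li, B.~Qu, Sharp
initialization guarantees for the heavy-ball method, arXiv:2610.10369 (2026).

\bibitem{wwb} R.~Ward, X.~Wu, L.~Bottou, AdaGrad stepsizes: Sharp convergence
over nonconvex landscapes, arXiv:1806.01811 (2018).

\bibitem{xww} Y.~Xie, X.~Wu, R.~Ward, Linear convergence of adaptive stochastic
gradient descent, arXiv:1908.10525 (2019).

\bibitem{macdonald} L.~E. MacDonald, H.~Min, L.~Palma, S.~Tarmoun, Z.~Xu,
R.~Vidal, Convergence rates for gradient descent on the edge of stability in
overparametrised least squares, arXiv:2510.17506 (2025).

\bibitem{macvidal} L.~E. MacDonald, R.~Vidal, Dynamics of gradient descent with
large step size near a manifold of flat minima, arXiv:2607.08380 (2026).

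\bibitem{amsgrad} S.~J. Reddi, S.~Kale, S.~Kumar, On the convergence of Adam
and beyond, in: International Conference on Learning Representations, 2018.

\bibitem{loja} S.~\L{}ojasiewicz, Une propri\'et\'e topologique des
sous-ensembles analytiques r\'eels, in: Les \'Equations aux D\'eriv\'ees
Partielles, CNRS, Paris, 1963, pp.~87--89.

\bibitem{kurdyka} K.~Kurdyka, On gradients of functions definable in o-minimal
structures, Ann. Inst. Fourier 48 (1998) 769--783.

\bibitem{rb} Q.~Rebjock, N.~Boumal, Fast convergence to non-isolated minima:
four equivalent conditions for \(C^2\) functions, Math. Program. (2024),
Theorem~2.16 and Corollary~2.17.

\bibitem{absil} P.-A. Absil, R.~Mahony, B.~Andrews, Convergence of the iterates
of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005)
531--547.

\bibitem{ab} H.~Attouch, J.~Bolte, On the convergence of the proximal algorithm
for nonsmooth functions involving analytic features, Math. Program. 116 (2009)
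5--16.

\bibitem{arora} S.~Arora, Z.~Li, A.~Panigrahi, Understanding gradient descent
on edge of stability in deep learning, arXiv:2205.09745 (2022).

\bibitem{damian} A.~Damian, E.~Nichani, J.~D. Lee, Self-stabilization: The
implicit bias of gradient descent at the edge of stability, in: International
Conference on Learning Representations, 2023.

\end{thebibliography}

\end{document}
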